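\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\FR}{\mathfrak{R}}

\begin{document}

\title{A Short Proof That One Spanning Tree Learns Bounds on the Multi-class Bayes Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yasaei Sekeh, Oselio and Hero showed that the multi-class Bayes error rate (BER) lies between two functions of the generalized Henze-Penrose (GHP) integrals, and that one minimal spanning tree (MST) estimates all these integrals consistently. Their argument rests on the limit theory of Henze and Penrose, and through it on the minimal spanning forest of a Poisson process. We give a short proof of the same result, with almost sure convergence and for arbitrary densities, that uses none of this theory. The tree is rooted, so that each edge is charged to one sample point, and two deterministic packing facts then reduce the edge count to an i.i.d.\ average. The lower bound on the BER is a single application of the Cauchy-Schwarz inequality. We also obtain both comparisons with the Jensen-Shannon bounds from one identity. Finally, we show that a side claim of that paper, that the GHP lower bound always improves on the pairwise lower bound, is false for three or more classes.
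\end{abstract}

\begin{IEEEkeywords}
Bayes error rate, multi-class classification, Friedman-Rafsky statistic, Henze-Penrose theorem, rooted spanning tree.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{B}{efore} a classifier is chosen, it is useful to know how well any classifier could do with the available features. The Bayes error rate (BER) answers this question, but it depends on distributions that are usually unknown. One therefore looks for bounds on the BER that can be computed from labeled data.

Let $(\BX,Y)$ consist of a feature vector in $\R^d$ and a label in $\{1,\dots,m\}$, $m\ge2$. Class $k$ has prior $p_k>0$ and density $f_k$. Write $f^{(m)}=\sum_kp_kf_k$ for the density of $\BX$ and $\eta_k=p_kf_k/f^{(m)}$ for the posteriors, with $\eta_k=1/m$ where $f^{(m)}=0$. The BER is
\begin{equation}\label{eq:ber}
\epsilon^m=1-\E\big[\max_k\eta_k(\BX)\big].
\end{equation}

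The main result of Yasaei Sekeh, Oselio and Hero \cite{SOH} has two halves. Their Theorem~1 bounds $\epsilon^m$ on both sides in terms of generalized Henze-Penrose (GHP) integrals. Their Theorem~4 states that these integrals are the almost sure limits of normalized edge counts in the minimal spanning tree (MST) of the whole sample. We prove both halves from first principles. Nearly all the difficulty of the existing proof is in the second half, and so is most of our simplification.

\subsection{Related Work}

The GHP bounds were proposed as an alternative to the pairwise bounds of \cite{Wisler}, which build on \cite{Berisha}, and to the Jensen-Shannon (JS) bounds of Lin \cite{Lin}. Written in terms of posteriors, they are the nearest neighbor inequalities of Cover and Hart \cite{CH}; see also Devijver \cite{Dev}. The classical proof of the lower bound is already short. It applies Cauchy-Schwarz to the $m-1$ smaller posteriors at each point, averages using convexity, and inverts a quadratic.

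The two-class edge count is due to Friedman and Rafsky (FR) \cite{FR}, and its limit was found by Henze and Penrose \cite{HP}. They Poissonize the sample and work at scale $n^{-1/d}$ around Lebesgue points of the densities. There they compare the MST with the minimal spanning forest of a homogeneous Poisson process, whose mean degree is two by a theorem of Aldous and Steele \cite{AS}. The multi-class proof in \cite{SOH} repeats the Poissonization and then quotes \cite[Proposition~1]{HP}, which contains this local analysis.

Later treatments either rely on that analysis or prove a different statement. Arias-Castro and Pelletier \cite{AP} streamline it for directed graphs with short edges and essentially constant out-degree, and refer to \cite{HP} for the MST. The two-class rates in \cite{SNMH} require H\"older densities on a cube. Closest in spirit to our argument are the consistency theorems of Deb, Ghosal and Sen \cite{DGS} and Huang and Sen \cite{HS}, which use short edges, bounded degrees and stability of the graph under resampling a point. Their statistics divide the contribution of each vertex by its degree, so on the undirected MST they differ from the FR count.

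Our individual tools are familiar. The degree bound for the MST is classical and is also used in \cite{AS,HP}. Packing bounds on long MST edges appear in \cite{KLS,Schw}. Using bounded degrees to pass from continuous to measurable functions follows the nearest neighbor arguments of Stone \cite{Stone} and, in the form with Lusin's theorem, Azadkia and Chatterjee \cite{AC}. Matching the edges of a rooted tree with its non-root vertices is standard. The entropy inequalities in our JS comparison belong to the circle of results in \cite{Lin,Top,HT}, and we reprove them for completeness.

\subsection{Contribution}

Our main contribution is to combine these tools into an elementary proof of the MST limit. If the FR count is written as a sum over vertices and all their neighbors, each vertex is weighted by its degree. One must then find the mean degree near each location, which is what the Poisson limit does in \cite{HP}. We sum over vertices and their \emph{parents} in the rooted tree. Each non-root vertex then has weight exactly one, and the question does not arise.

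Apart from the strong law of large numbers and the Borel-Cantelli lemma, the proof quotes only Lusin's theorem and the bounded differences inequality. Every fact about trees that we use is proved here. There is no Poisson process, infinite forest, rescaling or Lebesgue differentiation, and densities are not needed.

For the bounds themselves, we merge the three steps of the classical argument into one. We also check the comparisons with earlier bounds made in \cite{SOH}. Three of the four have short proofs, and the fourth is false.

\subsection{Organization of the paper}

Section~\ref{sec:ghp} fixes notation. Section~\ref{sec:bounds} states the bounds and comparisons, and Section~\ref{sec:learn} states the MST limit. Theorems are numbered as in \cite{SOH}. All proofs are in the Appendix, where the main result needs only parts A and D.

\section{The Generalized Henze-Penrose Integral}\label{sec:ghp}

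For $i\ne j$, the pairwise and generalized integrals, weighted by the priors, are
\[
\delta_{ij}=\int\frac{p_ip_jf_if_j}{p_if_i+p_jf_j}\,\rd\bx,
\qquad
\delta^m_{ij}=\int\frac{p_ip_jf_if_j}{f^{(m)}}\,\rd\bx,
\]
with $0/0=0$. Thus
\begin{equation}\label{eq:delta}
\delta^m_{ij}=\E[\eta_i(\BX)\eta_j(\BX)].
\end{equation}
Since the posteriors sum to one,
\begin{equation}\label{eq:Delta}
\Delta:=2\sum_{i<j}\delta^m_{ij}=1-\E\sum_k\eta_k(\BX)^2 .
\end{equation}
We put $c=(m-1)/m$ and
\[
L(t)=c\big[1-\sqrt{1-t/c}\,\big],\qquad 0\le t\le c.
\]

\section{Bounds on the Bayes Error Rate}\label{sec:bounds}

\subsection{GHP Bound}

\begin{theorem}\label{thm:bounds}
For all priors and densities, $0\le\Delta\le c$ and
\begin{equation}\label{eq:bounds}
L(\Delta)\le\epsilon^m\le\Delta .
\end{equation}
\end{theorem}

\subsection{JS Bound}

Let $H$ be Shannon entropy in bits, and let
\[
JS=\sum_kp_k\int f_k\log_2\frac{f_k}{f^{(m)}}\,\rd\bx,
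\qquad
\epsilon^m_{\rm JS}=\frac{H(p)-JS}{2}.
\]
This form of $JS$ agrees with the usual difference of differential entropies whenever those are finite. Lin's upper and lower bounds on the BER are $\epsilon^m_{\rm JS}$ and $(\epsilon^m_{\rm JS})^2/(m-1)$.

\begin{theorem}\label{thm:js}
For every $m\ge2$,
\[
\Delta\le\epsilon^m_{\rm JS}
\qquad\text{and}\qquad
L(\Delta)\ge\frac{(\epsilon^m_{\rm JS})^2}{m-1}.
\]
\end{theorem}

\subsection{Pairwise HP Bound}

The pairwise upper bound is $2\sum_{i<j}\delta_{ij}$. With $u_{ij}=1-4\delta_{ij}/(p_i+p_j)$, the pairwise lower bound is
\[
L_{\rm PW}=\frac1m\sum_{i<j}(p_i+p_j)\big(1-\sqrt{u_{ij}}\big).
\]

\begin{theorem}\label{thm:pw}
For every $m\ge2$, $\Delta\le2\sum_{i<j}\delta_{ij}$.
\end{theorem}

Theorem~3 of \cite{SOH} also asserts that $L(\Delta)\ge L_{\rm PW}$. That assertion plays no role in Theorems~\ref{thm:bounds} and~\ref{thm:mst}, and it does not hold in general.

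\begin{proposition}\label{prop:counter}
Let $m\ge3$ and $p_k=1/m$ for all $k$. If $f_2=\dots=f_m$ and $f_1f_2=0$, then
\[
L(\Delta)=c\Big(1-\frac1{\sqrt{m-1}}\Big)<c\Big(1-\frac2m\Big)=L_{\rm PW}.
\]
\end{proposition}

For $m=3$ this example has $L(\Delta)\approx0.195$, $L_{\rm PW}=2/9$ and $\epsilon^m=1/3$. Parts A--C of the Appendix prove the results of this section.

\section{Learning the Bounds from Data}\label{sec:learn}

Let $(\BX_v,Y_v)$, $v\ge1$, be i.i.d.\ copies of $(\BX,Y)$. Let $T_n$ be the Euclidean MST of $\BX_1,\dots,\BX_n$, viewed as a tree on $\{1,\dots,n\}$. If several trees are minimal, take the first in a fixed enumeration. For $i\ne j$, the generalized FR statistic $\FR_n^{(ij)}$ counts the edges of $T_n$ with one endpoint labeled $i$ and the other labeled $j$.

\begin{theorem}\label{thm:mst}
For all priors and densities and all $i\ne j$,
\begin{equation}\label{eq:limit}
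\frac{\FR_n^{(ij)}}{2n}\longrightarrow\delta^m_{ij}\qquad\text{almost surely.}
\end{equation}
The same holds whenever the law of $\BX$ has no atoms, with $\eta_k(\bx)=P(Y=k\mid\BX=\bx)$ and $\delta^m_{ij}$ defined by \eqref{eq:delta}.
\end{theorem}

Consequently $\widehat\Delta_n=\min\{c,\,n^{-1}\sum_{i<j}\FR_n^{(ij)}\}$ and $L(\widehat\Delta_n)$ converge almost surely to the two bounds in \eqref{eq:bounds}.

Theorem~\ref{thm:mst} uses the i.i.d.\ model of \cite{SOH}, in which the class proportions tend to the priors automatically. In \cite{HP} the class sizes are prescribed. A short coupling covers that model too, so the Henze-Penrose limit theorem is recovered as the case $m=2$.

\begin{proposition}\label{prop:fixed}
Take $m$ independent i.i.d.\ sequences with densities $f_1,\dots,f_m$. Form a labeled sample from the first $n_k$ terms of the $k$th sequence, $k=1,\dots,m$, where $\sum_kn_k=n$ and $n_k/n\to p_k$. Then \eqref{eq:limit} holds for this sample.
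\end{proposition}

Parts D and E of the Appendix prove these two results.

\section{Conclusion}

The consistency of the MST estimator follows from three properties of a finite rooted MST: each non-root vertex has one parent, degrees are bounded, and vertices far from their parents are far from each other. Together with Cauchy-Schwarz, they give the main result of \cite{SOH}. The GHP upper bound is never worse than the JS or pairwise upper bound. The GHP lower bound is never worse than the JS lower bound, but it can sometimes be improved by taking its maximum with $L_{\rm PW}$.

\appendix[Proofs of Main Theorems]

Throughout, $I(\cdot)$ is an indicator and $\|\cdot\|$ is the Euclidean norm.

\subsection{Theorem \ref{thm:bounds}}

The upper bound follows from \eqref{eq:ber}, \eqref{eq:Delta} and $\sum_k\eta_k^2\le\max_k\eta_k$.

For the lower bound, let $g(\bx)$ be the first index maximizing $\eta_k(\bx)$. Define random vectors $A,B\in\R^m$ by
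\[
A_k=\eta_k(\BX)-\tfrac1m,\qquad B_k=I(g(\BX)=k)-\tfrac1m .
\]
Then $\E\|A\|^2=c-\Delta$, $\|B\|^2=c$ and $\E\langle A,B\rangle=c-\epsilon^m$. So $\Delta\le c$, and Cauchy-Schwarz gives $c-\epsilon^m\le\sqrt{c(c-\Delta)}$. This is $\epsilon^m\ge L(\Delta)$. \hfill\IEEEQED

\subsection{Theorem \ref{thm:js}}

We first recall two bounds on the binary entropy $h(t)=H(t,1-t)$; see \cite{Lin,Top}.

\begin{lemma}\label{lem:h}
For $0\le t\le1$, $\;4t(1-t)\le h(t)\le2\sqrt{t(1-t)}$.
\end{lemma}

\begin{IEEEproof}
The endpoints are clear. For $0<t<1$ put $z=(2t-1)^2$, so that $1-z=4t(1-t)$. The logarithmic series gives
\[
1-h(t)=\sum_{l\ge1}w_lz^l,\qquad w_l=\frac1{2l(2l-1)\ln2},
\]
and letting $z\to1$ shows that $\sum_lw_l=1$. Hence
\[
\frac{h(t)}{1-z}=\sum_{l\ge1}w_l\frac{1-z^l}{1-z}=1+\sum_{k\ge1}z^k\sum_{l>k}w_l .
\]
Since $w_l\le1/(2l(l-1))$ for $l\ge2$, the coefficient of $z^k$, $k\ge1$, lies in $[0,1/(2k)]$. The coefficient of $z^k$ in $(1-z)^{-1/2}$ is $\frac1{2k}\prod_{l=1}^{k-1}\frac{2l+1}{2l}\ge\frac1{2k}$. Therefore $1\le h(t)/(1-z)\le(1-z)^{-1/2}$.
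\end{IEEEproof}

Let $a$ be a probability vector, ordered so that $a_1>0$, and put $s_k=a_1+\dots+a_k$. By telescoping,
\[
H(a)=\sum_{k=2}^ms_k\,h(a_k/s_k).
\]
By Lemma~\ref{lem:h} and $s_k\le1$, the $k$th term lies between $4a_ks_{k-1}$ and $2\sqrt{a_ks_{k-1}}$. Set $Q(a)=\sum_{i<j}a_ia_j=\sum_{k\ge2}a_ks_{k-1}$. Summing, with Cauchy-Schwarz on the right, gives
\[
4Q(a)\le H(a)\le2\sqrt{(m-1)Q(a)}.
\]
Now take $a=(\eta_k(\BX))_k$. Then $\E Q(a)=\Delta/2$. Also $\E H(a)=2\epsilon^m_{\rm JS}$, because $f_k/f^{(m)}=\eta_k/p_k$. Taking expectations and using concavity of the square root,
\[
\Delta\le\epsilon^m_{\rm JS}\le\sqrt{(m-1)\Delta/2}.
\]
Finally $\Delta/2\le L(\Delta)$, since $\sqrt{1-t}\le1-t/2$. \hfill\IEEEQED

\subsection{Theorem \ref{thm:pw} and Proposition \ref{prop:counter}}

The theorem holds term by term, since $f^{(m)}\ge p_if_i+p_jf_j$.

In the proposition, pairs containing class $1$ have $\delta_{1j}=\delta^m_{1j}=0$ and contribute nothing to $\Delta$ or $L_{\rm PW}$. Each of the other $\binom{m-1}2$ pairs has $\delta^m_{ij}=1/(m(m-1))$, $\delta_{ij}=1/(2m)$ and $u_{ij}=0$. Thus
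\[
\Delta=\frac{m-2}m,\qquad L_{\rm PW}=\frac{(m-1)(m-2)}{m^2},
\]
which gives the stated values. The strict inequality is equivalent to $m^2>4(m-1)$, that is, to $(m-2)^2>0$. \hfill\IEEEQED

The argument for the opposite inequality in \cite[Appendix~D]{SOH} ends with a pointwise inequality in the posteriors. When $\eta_i=0<\eta_j$ it reads $p_i+p_j\ge m-1$, which fails for $m\ge3$.

\subsection{Theorem \ref{thm:mst}}

Let $T$ be any MST of distinct points $\bx_1,\dots,\bx_n\in\R^d$, rooted at vertex $1$. For $v\ge2$, let the parent $\pi(v)$ be the next vertex on the path from $v$ to the root, and put $\ell_v=\|\bx_v-\bx_{\pi(v)}\|$. The pairs $\{v,\pi(v)\}$, $2\le v\le n$, list each edge of $T$ exactly once.

\begin{lemma}\label{lem:tree}
(a) For distinct $u,v\ge2$, $\|\bx_u-\bx_v\|\ge\min\{\ell_u,\ell_v\}$.
(b) Every vertex has degree at most $\kappa:=3^d$.
\end{lemma}

\begin{IEEEproof}
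No edge on the tree path between $u$ and $v$ is longer than $\|\bx_u-\bx_v\|$. Otherwise, exchanging that edge for $\{u,v\}$ would give a shorter spanning tree.

(a) Say $v$ is at least as many steps from the root as $u$. Then $u$ is not a descendant of $v$, so the path from $v$ to $u$ starts with $\{v,\pi(v)\}$. Hence $\ell_v\le\|\bx_u-\bx_v\|$.

(b) Place the vertex at the origin. Let $s\theta$ and $t\theta'$ be two of its neighbors, where $\theta,\theta'$ are unit vectors and $s\ge t>0$. The path between them has an edge of length $s$, so
\[
s\le\|s\theta-t\theta'\|\le(s-t)+t\|\theta-\theta'\| .
\]
Thus $\|\theta-\theta'\|\ge1$. The open balls of radius $1/2$ about the directions of the neighbors are therefore disjoint, and they lie in a ball of radius $3/2$. Compare volumes.
\end{IEEEproof}

We apply this to $T_n$, suppressing the dependence of $\pi$ and $\ell_v$ on $n$. The sample points are almost surely distinct because $\BX$ has no atoms.

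\begin{lemma}\label{lem:parent}
For every Borel $\phi:\R^d\to[0,1]$, almost surely
\[
D_n(\phi):=\frac1n\sum_{v=2}^n\big|\phi(\BX_v)-\phi(\BX_{\pi(v)})\big|\longrightarrow0 .
\]
\end{lemma}

\begin{IEEEproof}
Fix $\gamma>0$. Lusin's theorem, applied to the law of $\BX$, gives a compact set $K$ such that $P(\BX\notin K)\le\gamma$ and the restriction of $\phi$ to $K$ is continuous. Choose $r>0$ so that $|\phi(\bx)-\phi(\bx')|\le\gamma$ whenever $\bx,\bx'\in K$ and $\|\bx-\bx'\|\le r$. Cover $K$ by finitely many sets of diameter at most $r$, say $N$ of them. None of these choices depends on the sample.

The $v$th summand is at most $1$, and it can exceed $\gamma$ in only two cases.
\begin{itemize}
\item The edge $\{v,\pi(v)\}$ has an endpoint outside $K$. By Lemma~\ref{lem:tree}(b), each sample point outside $K$ accounts for at most $\kappa$ such edges.
\item $\BX_v\in K$ and $\ell_v>r$. By Lemma~\ref{lem:tree}(a), each covering set contains at most one such point.
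\end{itemize}
Therefore
\[
D_n(\phi)\le\gamma+\frac\kappa n\sum_{v=1}^nI(\BX_v\notin K)+\frac Nn .
\]
By the strong law, $\limsup_nD_n(\phi)\le(1+\kappa)\gamma$ almost surely. Let $\gamma\to0$ along a sequence.
\end{IEEEproof}

To prove the theorem, write $\FR_n^{(ij)}=S_n^{ij}+S_n^{ji}$, where
\[
S_n^{ij}=\sum_{v=2}^nI(Y_v=i,\;Y_{\pi(v)}=j).
\]
Since $\delta^m_{ij}=\delta^m_{ji}$, it suffices to show that $S_n^{ij}/n\to\delta^m_{ij}$.

Condition on $\BX_1,\dots,\BX_n$. The tree is then fixed and the labels are independent, so $S_n^{ij}$ has conditional mean
\[
M_n=\sum_{v=2}^n\eta_i(\BX_v)\,\eta_j(\BX_{\pi(v)}).
\]
The bounded differences inequality \cite{McD} states that if a function $F$ of $n$ independent variables changes by at most $\kappa$ when any one variable is changed, then
\[
P(|F-\E F|\ge tn)\le2e^{-2t^2n/\kappa^2},\qquad t>0.
\]
By Lemma~\ref{lem:tree}(b), it applies to $S_n^{ij}$ as a function of the labels. The bound does not depend on the features, so it also bounds the unconditional probability that $|S_n^{ij}-M_n|\ge tn$. It is summable in $n$, and Borel-Cantelli gives $(S_n^{ij}-M_n)/n\to0$ almost surely.

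By Lemma~\ref{lem:parent}, almost surely
\[
\Big|\frac{M_n}n-\frac1n\sum_{v=2}^n\eta_i(\BX_v)\eta_j(\BX_v)\Big|\le D_n(\eta_j)\longrightarrow0 .
\]
The sum on the left has bounded i.i.d.\ terms, with mean $\delta^m_{ij}$ by \eqref{eq:delta}. The strong law now gives \eqref{eq:limit}. \hfill\IEEEQED

\subsection{Proposition \ref{prop:fixed}}

Spheres have Lebesgue measure zero, so almost surely all distances between terms of the $m$ sequences are distinct. We claim that adding one point to a sample then changes the FR count by at most $\kappa$.

A pair of old points that is not an edge of the old MST is the longest edge of the cycle it closes with that tree, by the exchange argument in Lemma~\ref{lem:tree}. It cannot belong to the new MST, since there it could be exchanged for a shorter edge of the same cycle. So every edge gained is incident to the new point, and at most $\kappa$ edges are gained. The total number of edges rises by one, so at most $\kappa-1$ are lost. This proves the claim.

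Now draw i.i.d.\ labels $Y_1,Y_2,\dots$ with law $(p_k)$, independently of the sequences. Let $\BX_v$ be the first unused term of sequence $Y_v$. Given the labels, the $\BX_v$ are independent with densities $f_{Y_v}$, so the pairs $(\BX_v,Y_v)$ are i.i.d.\ and Theorem~\ref{thm:mst} applies to them. The first $n$ pairs use the first $N_k$ terms of the $k$th sequence, where $N_k/n\to p_k$ almost surely. The prescribed sample is obtained from them by $\sum_k|N_k-n_k|=o(n)$ insertions and deletions. By the claim, the two FR counts differ by $o(n)$ almost surely. \hfill\IEEEQED

\end{document}
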